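# Multi-user Cognitive Interference Channels: Approximate Capacity Regions under Global and Distributed Cognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maamari, Tuninetti and Devroye found that, on certain symmetric channels, one global cognitive user gives approximately the same sum-capacity as distributed cognition. They asked what happens for asymmetric channels and for the whole capacity region. This paper gives three characterizations for constant Gaussian channels with single-antenna receivers.

For one global cognitive user with any number of antennas, we find the $K$-user degrees of freedom region in closed form for generic gains. For cumulative or any other hierarchical message sharing, we find the generalized degrees of freedom region for generic gains, provided each cross-link exponent is a sum of a transmitter term and a receiver term. For three users with cumulative message sharing, we find the capacity region to within an absolute constant for all gains. It follows that, with generic phases, distributed cognition can increase the sum of the generalized degrees of freedom by an amount linear in $K$, even when the channel magnitudes are symmetric.

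## I. Introduction

In the overlay model of cognitive radio, a secondary transmitter learns some of the other users' messages before transmission starts [3]. It can relay those messages, neutralize the interference they cause, and precode against them. With more than two users, the designer must also decide who learns which message.

### A. Motivation

The survey [1] compares two designs for the $K$-user cognitive interference channel ($K$-CIFC). Under *cumulative message sharing* (CMS), or distributed cognition, transmitter $j$ knows messages $1,\dots,j$. Under *cognitive-only message sharing* (CoMS), one global cognitive user knows all messages and the other transmitters know only their own. On certain symmetric channels, the two have approximately the same sum-capacity [1], [2].

The survey leaves open whether this persists for asymmetric channels and for capacity regions. We answer by characterizing the regions themselves.

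### B. Contributions

1. **Global cognition (Theorem 3).** For generic gains, we determine the degrees of freedom (DoF) region of the $K$-CIFC-CoMS with an $M$-antenna cognitive transmitter. In particular, $n\ge3$ users with a single-antenna cognitive relay have exactly $(n+1)/2$ DoF. This closes the gap left in [9] for even $n$.

2. **Distributed cognition (Theorem 5).** For generic gains, we determine the generalized DoF (gDoF) region under every hierarchical message structure. The cross-link exponents must be separable, as defined in Section II, and the direct-link exponents are arbitrary. The answer is an explicit linear program with $O(K^2)$ variables.

3. **Comparison (Corollary 6).** With symmetric magnitudes, generic phases and interference exponent $0<\alpha\le1/2$, the gDoF per user is $1-\alpha/2+O(1/K)$ under CMS. Under CoMS it is at most $1-\alpha+O(1/K)$.

4. **Three users (Theorem 7).** We determine the capacity region of the Gaussian 3-CIFC-CMS to within an absolute constant, for all gains. A new bound on $R_1+R_2+2R_3$ is needed.

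### C. Paper Organization

Section II gives the models and Section III reviews earlier work. Section IV states two inner bounds, which are proved in the appendices. Sections V, VI and VII treat global cognition, distributed cognition and three users. Section VIII concludes.

## II. Channel Models

### A. Notation

Logarithms are to base two, $\mathsf h$ denotes differential entropy, and $x^+=\max(x,0)$. We write $[1:K]=\{1,\dots,K\}$, $d(S)=\sum_{j\in S}d_j$ and $W_S=(W_j:j\in S)$. Componentwise rounding to Gaussian integers is denoted by $\lfloor V\rceil$.

### B. The Gaussian CIFC

Receiver $j\in[1:K]$ wants the message $W_j$ and observes
$$Y_j=\sum_t h_{jt}X_t+Z_j,\qquad Z_j\sim\mathcal{CN}(0,1).$$
The gains are constant and known everywhere, and $h_j$ denotes row $j$. Each antenna $t$ has unit average power. The messages are independent and uniform, and the block length is $N$.

Let $T_k$ be the set of antennas that know $W_k$. We consider two classes of message structures.

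* **CoMS.** Primary user $k<K$ has antenna $k$. User $K$ has a set $C$ of $M\ge1$ further antennas. Here $T_k=\{k\}\cup C$ for $k<K$, and $T_K=C$. Setting $R_K=0$ gives the interference channel with a cognitive relay.

* **Hierarchical.** There are $K$ antennas, $k\in T_k\subseteq[k:K]$, and any two sets $T_k$ are nested or disjoint. Thus $T_k$ is the subtree at $k$ of a rooted forest. CMS is the case $T_k=[k:K]$. Primary message sharing (PMS) has $T_1=[1:K]$ and $T_k=\{k\}$ for $k>1$.

Put $A_j=\{k<j:T_j\subseteq T_k\}$. User $j$ can precode against the users in $A_j$. Receiver $j$ is *exposed* to user $k$ if $k\notin A_j\cup\{j\}$. In a hierarchical structure this means $j\notin T_k$.

### C. Performance Metrics

Let $h_{jt}=g_{jt}\rho^{n_{jt}/2}$, with $G=[g_{jt}]$ fixed. The *gDoF region* is the Hausdorff limit of the capacity region divided by $\log\rho$, as $\rho\to\infty$. The *DoF region* is the case $n_{jt}\equiv1$.

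The gains are *generic* if the $g_{jt}$ are algebraically independent over $\mathbb Q$. This holds for almost every $G$. It also holds for almost all phases when $|g_{jt}|=1$.

The exponents are *separable* if there are reals $a_j,b_t$ such that
$$n_{jt}=a_j+b_t\quad\text{whenever }t\in T_k\text{ and receiver }j\text{ is exposed to user }k.$$
Under CMS this restricts only the links with $t>j$. It allows unequal transmit powers and noise levels, and it includes the $(\alpha,\beta)$ parameterization of [1].

### D. Conventions for Outer Bounds

In converse proofs, signals are sequences of length $N$. We write $A\lesssim B$ for $A\le B+O(N)$, with a constant independent of $\rho$.

If a scalar sequence $V$ can be estimated from $U$ with mean squared error $\sigma^2$ per symbol, the maximum entropy bound gives
$$H(\lfloor V\rceil\mid U)\lesssim N\log(1+\sigma^2).$$
We say that $U$ *determines* $\lfloor V\rceil$ when $H(\lfloor V\rceil\mid U)\lesssim0$.

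Let $Y_j^\circ=Y_j-Z_j$. Since $I(W_j;Y_j\mid\lfloor Y_j^\circ\rceil)\le N\log(3/2)$, Fano's inequality gives, for reliable codes and large $N$,
$$H(W_j\mid\lfloor Y_j^\circ\rceil)\lesssim0. \tag{1}$$

## III. Survey

### A. Two and Three Users

The capacity region of the Gaussian 2-CIFC is known to within one bit [4]. The three-user message structures are described in [5]. The three-user CoMS region is known under strong interference conditions [6].

### B. $K$ Users

For CMS, [2] gives an outer bound and approximates the sum-capacity when all direct gains are equal and all cross gains are equal. Annapureddy, El Gamal and Veeravalli [7] give a DoF outer bound for arbitrary message assignments.

Networks of $n$ users and one cognitive relay were studied in [8], [9]. Wang and Sezgin [9] combine neutralization with alignment to achieve $(n+1)/2$ DoF for $n\ge3$. Their outer bound matches for odd $n$, and equals $n^2/(2(n-1))$ for even $n$.

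### C. Sources of the Techniques

Lemma 1 is Gel'fand–Pinsker coding [14], proved by the Poisson matching method of [15]. The polynomial constellations in Lemma 2 come from interference alignment [10], [11]. Superposing many small constellations follows the viewpoint of [12], [13], and we separate them by a second-moment projection argument as in [16].

Our CoMS converse uses the Brascamp–Lieb inequality [17], [18]. Related subspace arguments appear in [19]. The level-by-level converse in Section VI borrows the idea of local entropy averages [20].

## IV. Novel Inner Bounds

Both lemmas apply to both classes of message structures.

**Lemma 1 (Dirty paper coding).** *Let $x^{(1)},\dots,x^{(K)}$ be independent bounded random vectors, with $x^{(k)}$ supported on $T_k$. Suppose every coordinate of their sum has modulus at most one. Let $J_1,\dots,J_K$ be further independent complex variables with bounded densities and finite variances. Put*
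$$\Xi_j=Z_j+\sum_{k\notin A_j\cup\{j\}}h_jx^{(k)}.$$
*Then the following rates are simultaneously achievable:*
$$R_j=\big(\mathsf h(h_jx^{(j)}+J_j)-\mathsf h(J_j-\Xi_j)\big)^+.$$

The proof is in Appendix A.

Now assume separable exponents. A stream at *level* $u$ leaves antenna $t$ with power of order $\rho^{-(b_t-u)^+}$. The *active* antennas at that level are $\mathcal A(u)=\{t:b_t\ge u\}$. A stream of user $k$ reaches an exposed receiver $j$ with exponent at most $u+a_j$. It reaches its own receiver with exponent
$$\lambda_k(u)=\max_{t\in T_k}\big(n_{kt}-(b_t-u)^+\big).$$

A *pattern at level $u$* is a pair $(m,\mathcal Z)$, with $m\in\mathbb Z_{\ge0}^K$ and $\mathcal Z\subseteq[1:K]$, for which there exist beamforming vectors, or beams, with these properties:

* User $k$ has $m_k$ beams, supported on $T_k\cap\mathcal A(u)$.
* Each beam of user $k$ is annihilated by row $g_j$ for every $j\in\mathcal Z$ exposed to $k$.
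* All the beams together are linearly independent.

**Lemma 2 (Alignment).** *Assume generic gains and separable exponents. For each $u$ in a finite set of levels, let $(r(u),p(u))\in\mathbb R_+^{2K}$ be a finite nonnegative combination of the vectors $(m,\mathbf 1_{\mathcal Z^c})$ of patterns at level $u$. Then a gDoF tuple $d\ge0$ is achievable if*
$$d_j\le w+\sum_{u:\,\lambda_j(u)>w}r_j(u)-\sum_{u:\,0<u+a_j\le w}p_j(u)\qquad\text{for all }j\text{ and all }w\ge0. \tag{2}$$

The proof is in Appendix B. Here $r_j(u)$ is the rate of user $j$ at level $u$, and $p_j(u)$ is the space that interference from that level occupies at receiver $j$.

In the DoF case, take $a_j=0$, $b_t=1$ and the single level $u=1$. Then (2) becomes
$$d_j\le\min(r_j,1-p_j). \tag{3}$$

## V. Novel Capacity Results for One Global Cognitive User

**Theorem 3.** *For generic gains, the DoF region of the $K$-CIFC-CoMS with an $M$-antenna cognitive transmitter consists of all $d\in[0,1]^K$ such that*
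$$d_K+d(S)\le\frac{|S|+M}{2} \tag{4}$$
*for every $S\subseteq[1:K-1]$ with $|S|=M$ or $|S|\ge M+2$.*

*Remark 1.* For $K\ge M+3$, the sum DoF is $(K-1+M)/2$. It is attained with equal primary rates and $d_K=0$, so the cognitive user may act as a pure relay.

*Remark 2.* For even $|S|-M$, inequality (4) is the bound of [7]. The odd case is the new part of the converse. The case $|S|=M+1$ must be excluded, because $M+1$ primary users can be served by zero-forcing alone.

### A. Outer Bound

A primary receiver learns two linear forms of the inputs: its own output and, after decoding, its own input. Together they carry at most one DoF. The next lemma converts this into a bound on the entropy of all the inputs.

**Lemma 4.** *Let $s=M$ or $s\ge M+2$. Let the rows $g_1,\dots,g_s\in\mathbb C^{s+M}$ have algebraically independent entries. For any sequences $V=(V_1,\dots,V_{s+M})$ of finite power and any discrete $W$,*
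$$H(\lfloor V\rceil\mid W)\lesssim\frac{s+M}{2s}\sum_{j=1}^sH(\lfloor V_j\rceil,\lfloor g_jV\rceil\mid W).$$

*Proof.* Put $B_jx=(x_j,g_jx)$ and $c=(s+M)/(2s)$. If $s=M$, these $2M$ forms are a basis and the claim is immediate. Assume that $\delta:=s-M\ge2$.

We use the entropic Brascamp–Lieb theorem [17], [18]. It concerns surjective real linear maps $B_j$ such that
$$\dim E\le c\sum_j\dim B_jE \tag{5}$$
for every subspace $E$, with equality for the whole space. It gives a constant $C_0<\infty$ such that $\mathsf h(U)\le c\sum_j\mathsf h(B_jU)+C_0$ for every $U$ with finite variance and finite differential entropy.

By the chain rule, the inequality extends to length-$N$ sequences and to conditional entropies, with constant $NC_0$. Apply it to $\lfloor V\rceil$ plus an independent dither, uniform on the unit cube. This gives the lemma, so it remains to verify (5).

Equality holds for the whole space. The function $\dim E-c\sum_j\dim B_jE$ is supermodular, so if $E$ maximizes it, so does $E+iE$. It therefore suffices to treat complex subspaces.

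Let $E$ have complex dimension $n\ge1$ and codimension $q\ge1$. Suppose $B_j|_E$ has rank one for $a$ indices and rank zero for $b$ indices. We claim that
$$a(n-1)+2bn\le nq. \tag{6}$$

To see this, consider all $s$-tuples of pairs of linear forms for which some $n$-dimensional subspace gives ranks at most the stated ones. They form a closed variety over $\mathbb Q$, invariant under change of basis. For a fixed subspace, the rank conditions have codimension $a(n-1)+2bn$. The subspaces form a family of dimension $nq$. So the variety is proper if (6) fails.

On the other hand, the variety contains $(x_j,g_j)_j$. By genericity it contains $(x_j,g_j')_j$ for every $g'$. By invariance it then contains a dense set of tuples. This proves (6).

Put $e=a+2b-q$. Since $2s=n+q+\delta$, condition (5) is equivalent to
$$q(\delta-e)\ge en.$$
This is clear for $e\le0$. For $e\ge1$, inequality (6) gives $a\ge ne$. Using $q+e\ge a$ and $s\ge a+b$, we obtain
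$$q\ge e(n-1),\qquad \delta-e\ge n(e-1).$$
There are three cases.

* If $e=1$ and $\delta=2$, then $n+q$ is even. Hence $q\ge n-1$ improves to $q\ge n$.
* If $e=1$ and $\delta\ge3$, then $q(\delta-1)\ge q+1\ge n$.
* If $e\ge2$, then $q\ge2$, because $q=1$ would force $n=1$ whereas $n+q\ge4$. Hence $q(\delta-e)\ge2n(e-1)\ge en$. ∎

*Converse of Theorem 3.* The bounds $d_j\le1$ are the single-user bounds. Fix $S$ as in (4). Let $W$ be the primary messages outside $S$, let $V=\sqrt\rho\,(X_S,X_C)$, and restrict the rows $g_j$ to these antennas.

Given $W$, the sequence $\lfloor V\rceil$ determines all the rounded noiseless outputs. So (1) gives
$$N\Big(R_K+\sum_{j\in S}R_j\Big)\lesssim H(\lfloor V\rceil\mid W).$$
For $j\in S$, the sequence $V_j$ is a function of $W_j$. Using (1) again,
$$H(\lfloor V_j\rceil,\lfloor g_jV\rceil\mid W)\le H(\lfloor g_jV\rceil)+H(W_j\mid\lfloor g_jV\rceil,W)\lesssim N\log\rho.$$
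Lemma 4 now gives (4). ∎

### B. Achievability

Receiver $K$ is exposed to no user. We therefore take $\mathcal Z=P\cup\{K\}$, where $P$ is a set of primary users, and use two types of pattern.

* **Type I.** Here $|P|+m_K\le M$. Every primary user has one beam, and each user in $P$ has a second beam.
* **Type II.** Here $|P|\le M+1$. Each user in $P$ has one beam, and all other users are silent.

These are patterns. In both types, the first beam of user $k$ meets at most $M$ zero-forcing conditions, so it can be chosen nonzero on antenna $k$. In Type I, choose the second beam of $k\in P$ on $C$, annihilated by the rows in $P\setminus\{k\}$ but not by row $k$. Choose independent beams for user $K$ on $C$, annihilated by the rows in $P$. All these beams are linearly independent.

Give the two types total weights $\tau\in[0,1]$ and $\kappa=(1-2\tau)^+$. Put $\sigma=\min(\tau,1-\tau)$, so that $\tau+\kappa+\sigma=1$. If primary user $k$ belongs to $P$ with total weight $y_k$, then
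$$r_k=\tau+y_k,\qquad 1-p_k=\sigma+y_k.$$
By (3), it suffices to supply $y_k=(d_k-\sigma)^+$ to each primary user and $r_K=d_K$ to user $K$.

This is a flow problem. Type I supplies $M\tau$ in total, at most $\tau$ to each primary user, and any amount to user $K$. Type II supplies $(M+1)\kappa$ in total, at most $\kappa$ to each primary user, and nothing to user $K$. Every such flow is a mixture of patterns, because the constraints on each type, divided by its weight, define an integral polytope.

Order the primary rates as $d_{(1)}\ge d_{(2)}\ge\cdots$, padding with zeros to length $M+2$ if needed. Put $D_s=d_K+d_{(1)}+\dots+d_{(s)}$. The hypotheses give $D_M\le M$ and $D_s\le(s+M)/2$ for $s\ge M+2$, also after padding. Since $y_k\le\tau+\kappa$, the max-flow min-cut theorem shows that the flow exists if
$$D_s\le M\tau+\min(s,M+1)\,\kappa+s\sigma\qquad\text{for all }s\ge0. \tag{7}$$

Write $z=d_{(M+1)}$ and choose
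$$\tau=\min\{M+1-D_{M+1},\ \max(1/2,1-z)\}.$$
Then $\tau\ge1-z$, because $D_M\le M$.

For $s\le M$, we have $D_s\le M-(M-s)z\le M-(M-s)(1-\tau)$, which is (7). For $s=M+1$, condition (7) reads $D_{M+1}\le M+1-\tau$, which holds by the choice of $\tau$. For $s\ge M+2$ there are three cases.

* If $\tau<1/2$, then $\tau=M+1-D_{M+1}\ge d_{(M+2)}$. Hence $D_s\le M+1+(s-M-2)\tau$, which is (7).
* If $\tau=1/2$, then (7) is the hypothesis $D_s\le(s+M)/2$.
* If $\tau>1/2$, then $\tau=1-z$ and $\sigma=z$. Hence $D_s\le M+(s-M)z$, which is (7).

This completes the proof of Theorem 3. ∎

## VI. Novel Capacity Results for Distributed Cognition

Let $\mathcal U=\{b_1,\dots,b_K,-a_1,\dots,-a_K\}$ and $v_k(u)=|T_k\cap\mathcal A(u)|$.

**Theorem 5.** *Consider a hierarchical message structure with generic gains and separable exponents. A tuple $d\ge0$ lies in the gDoF region if and only if there exist $r_j(u),p_j(u)\ge0$, for $j\in[1:K]$ and $u\in\mathcal U$, that satisfy (2) and*
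$$\sum_{i\in T_k}r_i(u)\le\sum_{j\in S}p_j(u)\qquad\text{for all }k,\ u,\text{ and }S\subseteq T_k^c\text{ with }|S|=v_k(u). \tag{8}$$

The right side of (2) is right-continuous in $w$ and increases between its jumps. So only $w=0$ and the positive values among $\lambda_j(u)$ and $u+a_j$ need checking. The description is therefore a finite linear program for all real exponents.

### A. Achievability

Fix a level $u$ and drop it from the notation. For $\theta>0$, let $\mathcal Z_\theta=\{j:p_j\le\theta\}$, so that $p=\int_0^\infty\mathbf 1_{\mathcal Z_\theta^c}\,d\theta$.

Let $E_k(\theta)$ be the space of vectors supported on $T_k\cap\mathcal A$ and annihilated by the rows in $\mathcal Z_\theta\setminus T_k$. By genericity, its dimension is
$$f_k(\theta)=\big(v_k-|\mathcal Z_\theta\setminus T_k|\big)^+.$$
It contains the spaces of the children of $k$, and those spaces have disjoint supports.

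The integral of $f_k$ is the sum of the $v_k$ smallest values $p_j$ with $j\notin T_k$. It is infinite if there are fewer than $v_k$ such indices. So (8) says that $r(T_k)\le\int f_k$.

Working from the leaves upward, we construct nonnegative integer step functions $m_k(\theta)$ with
$$\int m_k=r_k,\qquad \sum_{i\in T_k}m_i(\theta)\le f_k(\theta).$$
Once the descendants of $k$ are treated, the function $f_k-\sum_{i\in T_k\setminus\{k\}}m_i$ is nonnegative and has integral at least $r_k$. Let $m_k$ equal this function up to the point where its integral reaches $r_k$, and let it vanish afterwards.

Choosing beams in the spaces $E_k(\theta)$, again from the leaves upward, shows that each $(m(\theta),\mathcal Z_\theta)$ is a pattern. Lemma 2 applies. ∎

### B. Outer Bound

Write $\mathcal U=\{u_1<\dots<u_L\}$, and choose $u_0<u_1$ with $\lambda_j(u_0)\le0$ for all $j$. For $\ell\in[0:L]$, define
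$$Q_t^\ell=\big(\lfloor\rho^{(b_t-u_i)/2}X_t\rceil:\ell\le i\le L\big),\qquad F_j^\ell=\Big\lfloor\sum_{t:\,j\notin T_t}g_{jt}\rho^{(b_t-u_\ell)/2}X_t\Big\rceil.$$
Let $Q^\ell=(Q^\ell_t)_t$. For $\ell\ge1$, set
$$
\begin{aligned}
e_k^\ell&=H(Q^{\ell-1}_{T_k}\mid Q^\ell_{T_k},W_{A_k}),\\
r_k^\ell&=I(W_k;Q^{\ell-1}_{T_k}\mid Q^\ell_{T_k},W_{A_k}),\\
p_j^\ell&=H(F_j^{\ell-1}\mid Q^\ell,W_{A_j},W_j).
\end{aligned}
$$

*Proof of (8).* Given $(W_{A_k},W_k)$, the input $X_k$ is fixed and the inputs of the child subtrees are independent. Hence $e_k^\ell=r_k^\ell+\sum_c e_c^\ell$, where $c$ ranges over the children of $k$. By induction, $e_k^\ell=\sum_{i\in T_k}r_i^\ell$.

Conditioning on all of $W_{T_k^c}$ leaves $e_k^\ell$ unchanged. It fixes every input outside $T_k$. It also fixes $(W_{A_j},W_j)$ for every $j\notin T_k$.

Take $S$ as in (8), at level $u_\ell$. An inactive antenna has $b_t\le u_{\ell-1}$, so its scaled input at level $u_{\ell-1}$ has bounded power. The submatrix of $G$ with rows $S$ and columns $T_k\cap\mathcal A(u_\ell)$ is invertible. Thus $F_S^{\ell-1}$ and $W_{T_k^c}$ determine $Q_{T_k}^{\ell-1}$, and
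$$\sum_{i\in T_k}r_i^\ell=e_k^\ell\lesssim\sum_{j\in S}H(F_j^{\ell-1}\mid Q_{T_k}^\ell,W_{T_k^c})\le\sum_{j\in S}p_j^\ell. \tag{9}$$

*Proof of (2).* Fix $j$ and $w\ge0$, and put $Y^w=\lfloor\rho^{-w/2}Y_j^\circ\rceil$. By (1) and the chain rule,
$$NR_j\lesssim I(W_j;Y^w\mid W_{A_j})+H(Y^0\mid Y^w)-H(Y^0\mid Y^w,W_{A_j},W_j). \tag{10}$$
The middle term is $\lesssim Nw\log\rho$.

For the first term, let $\ell_*$ be the largest index with $\lambda_j(u_{\ell_*})\le w$. By the definition of $\lambda_j$, the pair $(Q_{T_j}^{\ell_*},W_{T_j^c})$ determines $Y^w$. Also $H(Q^L)\lesssim0$. Independence of the messages therefore gives
$$I(W_j;Y^w\mid W_{A_j})\le I(W_j;Y^w\mid W_{T_j^c})\lesssim I(W_j;Q_{T_j}^{\ell_*}\mid W_{A_j})\lesssim\sum_{\ell>\ell_*}r_j^\ell.$$

For the last term, put $W'=(W_{A_j},W_j)$. Let $u_{\ell_0}=-a_j$, and let $\ell_1$ be the largest index with $u_{\ell_1}+a_j\le w$. Given $W'$, the sequence $Y^0$ determines every $F_j^\ell$ with $\ell\ge\ell_0$, and $F_j^{\ell_1}$ determines $Y^w$. Moreover, $Q^\ell$ determines $F_j^i$ for $i\ge\ell$. Hence
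$$H(Y^0\mid Y^w,W')\gtrsim\sum_{\ell_0<\ell\le\ell_1}H(F_j^{\ell-1}\mid F_j^\ell,\dots,F_j^{\ell_1},W')\gtrsim\sum_{\ell_0<\ell\le\ell_1}p_j^\ell.$$

Substitute these estimates in (10), and divide (9) and (10) by $N\log\rho$. The normalized variables are bounded. Letting $N\to\infty$ and then $\rho\to\infty$ along subsequences gives (8) and (2). ∎

### C. Is Distributed Cognition Worth Its Cost?

In the DoF case, Theorem 5 for CMS reduces to $d\in[0,1]^K$ and the following bounds of [7]:
$$d([k:K])+d(S)\le K-k+1,\qquad S\subseteq[1:k-1],\quad |S|=K-k+1.$$
So the first $\lceil K/2\rceil$ users can have one DoF each. Under CoMS with $M=1$ and $K\ge5$, Theorem 3 limits the same users to $(\lceil K/2\rceil+1)/2$ DoF in total. In this direction, the two regions differ by a factor that tends to two.

The sum-capacities can differ too, in the symmetric parameterization of [1].

**Corollary 6.** *Let $K\ge4$, $M=1$, $n_{jj}=1$ and $n_{jt}=\alpha>0$ for $t\ne j$, with generic gains. Then the sum gDoF under CMS is*
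$$\lceil K/2\rceil\max(1,\alpha)+\lfloor K/2\rfloor(1-\alpha)^+.$$
*For $\alpha\le1/2$, the sum gDoF under CoMS is at most $K(1-\alpha)+4\alpha$.*

*Proof.* For CMS, take $a_j=0$ and $b_t=\alpha$. Inequality (2) gives
$$d_j\le\max(1,\alpha)-p_j(\alpha),\qquad d_j\le(1-\alpha)^++r_j(\alpha).$$
Sum the first bound over the first $\lceil K/2\rceil$ users and the second over the rest. Then (8) gives the stated upper bound.

To attain it, take $p_j(\alpha)=0$. Take $r_j(\alpha)$ large for $j\le\lceil K/2\rceil$ and zero otherwise. Finally take every $r_j(0)$ large, which is allowed because $p_j(0)$ does not enter (2).

For CoMS, put $V=\rho^{\alpha/2}X$. For $j<K$, define
$$r_j=I(W_j;\lfloor V_j\rceil,\lfloor g_jV\rceil),\qquad p_j=H(\lfloor g_jV\rceil\mid W_j)\lesssim N\alpha\log\rho.$$
Independence of the messages and Lemma 4 give
$$\sum_{j<K} r_j\lesssim H(\lfloor V\rceil)\lesssim\frac{K}{2(K-1)}\sum_{j<K}(r_j+p_j).$$
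It follows that $\sum(r_j-p_j)\lesssim\frac{2}{K-2}\sum p_j\lesssim3N\alpha\log\rho$.

Since $\alpha\le1/2$, we can estimate $Y_j^\circ$ from $\lfloor V_j\rceil$ with mean squared error $O(\rho^{1-\alpha})$. Also $H(\lfloor V_j\rceil)\le r_j$, and $Y_j^\circ-g_jV$ is a function of $W_j$. Thus
$$NR_j\lesssim H(\lfloor Y_j^\circ\rceil)-H(\lfloor Y_j^\circ\rceil\mid W_j)\lesssim N(1-\alpha)\log\rho+r_j-p_j.$$
Sum over $j<K$ and add $d_K\le1$. ∎

With equal direct gains, equal cross gains and $\alpha<1$, both structures achieve $K-\alpha$ [1], [2]. There one antenna can neutralize the interference at every primary receiver at once. Corollary 6 shows that, for large $K$ and $\alpha\le1/2$, this equivalence fails for almost all phases.

## VII. The Gaussian 3-CIFC-CMS to Within a Constant Gap

The gains are now arbitrary. Let $v_j=(h_{j2},h_{j3})$, and define
$$
\begin{gathered}
c_1=\log(1+\|h_1\|^2),\qquad c_2=\log(1+\|v_2\|^2),\qquad c_3=\log(1+|h_{33}|^2),\\
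c_{2|1}=\log\big(1+v_2(I+v_1^\dagger v_1)^{-1}v_2^\dagger\big),\qquad c_*=\log\big(2^{c_{2|1}}+|h_{23}|^2\big),\\
c_{3|i}=\log\Big(1+\frac{|h_{33}|^2}{1+|h_{i3}|^2}\Big),\quad i=1,2.
\end{gathered}
$$

**Theorem 7.** *For all gains, the capacity region of the Gaussian 3-CIFC-CMS is within an absolute constant number of bits per user of the set of $R\ge0$ satisfying*
$$
\begin{aligned}
R_j&\le c_j,&&j=1,2,3,\\
R_1+R_2&\le c_1+c_{2|1},\\
R_i+R_3&\le c_i+c_{3|i},&&i=1,2,\\
R_1+R_2+R_3&\le c_1+c_{2|1}+\min(c_{3|1},c_{3|2}),\\
R_1+R_2+2R_3&\le c_1+c_*+c_{3|1}+c_{3|2}.
\end{aligned}
$$

*Remark 3.* The last bound is of the weighted kind discussed in [1, Section IV], and it cannot be dropped. Take generic gains with $n_{12}=n_{22}=2$ and all other exponents equal to one. The gDoF tuple $(1,1,1)$ satisfies the other bounds, while the last one reads $d_1+d_2+2d_3\le3$.

All implicit constants in the proof are absolute.

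### A. Outer Bound

For $i=1,2$, let $I_i=I(X;Y_i\mid W_1)$ and $P_i=I(X;Y_i\mid W_1,W_2)$, so that $I_i\ge P_i\ge0$. Fano's inequality and Gaussian maximum entropy give
$$NR_1\lesssim Nc_1-I_1,\qquad NR_2\lesssim I_2-P_2,\qquad I_2\lesssim Nc_2,\qquad NR_3\lesssim Nc_3.$$
Giving $(Y_i,W_1,W_2)$ to receiver 3 also yields $NR_3\lesssim P_i+Nc_{3|i}$.

The average second-moment matrix of $(X_2,X_3)$ is at most $2I$. Hence $h_{22}X_2+h_{23}X_3$ can be estimated from $(Y_1,W_1)$ with mean squared error at most $2\cdot2^{c_{2|1}}$. Therefore
$$NR_2\lesssim I(W_2;Y_1,Y_2\mid W_1)\lesssim I_1+Nc_{2|1}-\max(P_1,P_2).$$
These inequalities imply every bound except the last.

For the last bound, introduce $\tilde Y=h_{22}X_2+h_{23}X_3+2^{c_*/2}\tilde Z$, with independent unit Gaussian noise $\tilde Z$. The choice of $c_*$ gives
$$I(X;\tilde Y\mid Y_1,W_1)\lesssim0,\qquad I(X;\tilde Y\mid W_1,W_2)\lesssim0,\qquad I(X;Y_2\mid\tilde Y,W_1)\lesssim Nc_*.$$
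Consequently
$$I_2\lesssim I(W_2;\tilde Y\mid W_1)+Nc_*,\qquad I_1\gtrsim I(X;Y_1,\tilde Y\mid W_1)\ge I(W_2;\tilde Y\mid W_1)+P_1.$$
So $N(R_1+R_2)\lesssim N(c_1+c_*)-P_1-P_2$. Adding $NR_3\lesssim P_i+Nc_{3|i}$ for $i=1,2$ finishes the converse.

### B. Achievability

Take $R$ in the stated region, and put
$$p_i=(R_3-c_{3|i})^+,\qquad t=\min(p_1,p_2,c_*-c_{2|1}),\qquad q=c_1-p_1-R_1.$$
The inequalities of the theorem imply
$$q\ge0,\qquad R_2+p_2\le\min(c_2,\ q+c_{2|1}+t). \tag{11}$$

We apply Lemma 1 with inputs of amplitude $O(1)$. Rescaling them to amplitude one is equivalent to multiplying the noise variance by a constant, which does not affect the estimates below. All variables introduced are independent, and $D_j,\xi_j$ are uniform on the unit disc.

Let $\Gamma_x$ be uniform on the square grid of $\lfloor2^{x/2}\rfloor^2$ Gaussian integers with a corner at zero. We use the following *spreading fact*. If a variable has amplitude $O(\sigma)$ and density $O(2^{-y})$, then adding a copy of $\Gamma_x$ scaled to spacing $\Omega(\sigma)$ gives density $O(2^{-x-y})$.

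*User 3.* If $R_3\le1$, replace it by zero and take $x^{(3)}=0$. Otherwise $2^{R_3}\le2|h_{33}|^2$, and antenna 3 sends
$$x^{(3)}=2^{-t/2}\Gamma_t+h_{33}^{-1}\Gamma_{R_3-t}.$$
With $J_3=D_3$, two applications of the spreading fact give rate at least $R_3-O(1)$.

Next consider $h_{i3}x^{(3)}$ plus any term of bounded variance. Its differential entropy is at most
$$t+(R_3-t-c_{3|i})^++O(1)\le p_i+O(1). \tag{12}$$
To see this, bound the first grid by its cardinality. Do the same for the second grid if $c_{3|i}\le1$. Otherwise bound the second grid by its variance, using $|h_{i3}/h_{33}|^2\le2^{1-c_{3|i}}$. Bound (12) also holds with $x^{(3)}$ replaced by the difference of two independent copies.

*User 2.* Choose $e\in\mathbb C^2$ with $\|e\|^2+|v_1e|^2=1$ and $|v_2e|^2=2^{c_{2|1}}-1$. Choose a unit vector $e'$ with $|v_2e'|=\|v_2\|$. Send
$$x^{(2)}=e\xi_2+e'\eta,$$
where $\eta$ is uniform on a list of $\lceil2^q\rceil$ points of the unit disc. Let $J_2=D_2+h_{23}\tilde x^{(3)}$, where $\tilde x^{(3)}$ is a copy of $x^{(3)}$.

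If $t>1$, then $|h_{23}|^22^{-t}\ge2^{c_{2|1}-1}$. By the spreading fact, $v_2e\xi_2+J_2$ then has density $O(2^{-c_{2|1}-t})$. For $t\le1$ this density bound is immediate.

Draw the list for $\eta$ uniformly at random, and let $f$ be the density of $v_2x^{(2)}+J_2$. Separating equal and unequal list indices gives
$$\mathbb E\int f^2=O(2^{-q-c_{2|1}-t}+2^{-c_2}).$$
Fix a list that meets this bound. Since $\mathsf h(f)\ge-\log\int f^2$, inequalities (11) and (12) give rate at least $R_2-O(1)$.

*User 1.* Send $\xi_1$ along a unit beam matched to $h_1$, and take $J_1=D_1$. Then $\mathsf h(h_1x^{(1)}+J_1)\ge c_1-O(1)$. Since $|v_1e|\le1$, inequality (12) gives $\mathsf h(J_1-\Xi_1)\le q+p_1+O(1)$. The rate is at least $R_1-O(1)$. ∎

## VIII. Conclusion

For generic gains, we determined the DoF region with one global cognitive user, and the gDoF region with hierarchical cognition and separable exponents. For three users with cumulative message sharing, we approximated the capacity region to within a constant for all gains. The two designs compared in [1] are not equivalent in general, either in their regions or in their sum-capacities.

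The gDoF region for non-separable exponents with $K\ge4$ remains open, as does the $K$-user gDoF region under CoMS. Some condition on the gains is necessary in Theorems 3 and 5, as a rank-one channel matrix shows.

## Appendix A: Proof of Lemma 1

Fix $j$. Let $f$ and $g$ be the $N$-fold product densities of $V_j=h_jx^{(j)}+J_j$ and of $J_j-\Xi_j$. For each message value, generate an independent unit-intensity Poisson process on $\mathbb C^N\times\mathbb R_+$. For now, all code randomness is shared.

The users encode in increasing order. The antennas in $T_j$ know $S_j=\sum_{k\in A_j}h_jx^{(k)}$, because $T_j\subseteq T_k$ for $k\in A_j$. In the process indexed by $W_j$, they select the point $(U,\tau)$ that minimizes $\tau/f(U-S_j)$.

By the mapping theorem for Poisson processes, the minimum $E$ is a unit exponential variable. Moreover, $U-S_j$ has density $f$, independently of the messages and all earlier choices. The antennas then draw $(x^{(j)},J_j)$ from its conditional law given $V_j=U-S_j$. Thus all the sequences have exactly the prescribed independent laws, and $U-Y_j=J_j-\Xi_j$.

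Receiver $j$ finds the point $(u,\tau)$ that minimizes $\tau/g(u-Y_j)$ over all its processes, and outputs the index of that process. By the law of large numbers, the selected point has score
$$E\,\frac{f(V_j)}{g(J_j-\Xi_j)}=2^{-N(\mathsf h(V_j)-\mathsf h(J_j-\Xi_j))+o(N)}$$
in probability. The other processes are independent of $Y_j$, so their least score is exponential with rate $2^{NR_j}-1$. The error probability therefore vanishes at all rates below the stated one.

The amplitude constraint holds surely, so the shared randomness can be fixed at a good realization. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Generic beams.** Fix a pattern $(m,\mathcal Z)$ at level $u$. Index its beams by $i$, with owners $k(i)$. Let $\mathcal I_j$ be the set of beams to whose owners receiver $j$ is exposed.

Consider pairs $(G',B)$ of a gain matrix and a beam matrix $B=[\beta_{ti}]$. We require that column $i$ is supported on $T_{k(i)}$, that the columns restricted to $\mathcal A(u)$ are independent, and that the numbers
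$$\gamma_{ji}=\sum_{t\in\mathcal A(u)}g'_{jt}\beta_{ti},\qquad i\in\mathcal I_j,$$
vanish for $j\in\mathcal Z$. These pairs form a vector bundle over a Zariski-open set of matrices $B$, and hence an irreducible variety over $\mathbb Q$. By the definition of a pattern, it contains a point with $G'=G$.

Let $\gamma=(\gamma_{ji}:j\notin\mathcal Z,\ i\in\mathcal I_j)$. For each $j$, choose $|\mathcal I_j|$ active antennas on which the columns in $\mathcal I_j$ have a generically nonzero minor. The entries of row $j$ on these antennas can be solved for, using the $\gamma_{ji}$, the other entries of that row, and only the columns in $\mathcal I_j$.

Thus $\gamma$, the free entries of $B$ and the remaining row entries are rational coordinates on the variety. Give them algebraically independent complex values. The resulting $G'$ is generic, because a polynomial relation over $\mathbb Q$ among its entries would hold on the whole variety, and hence for $G$. Apply a field automorphism of $\mathbb C$ that takes $G'$ to $G$.

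The beams of user $j$ are not in $\mathcal I_j$. We have therefore obtained beams for $G$ with two properties:

* The entries of $\gamma$ are algebraically independent.
* For each $j$, the free entries of the beams of user $j$ are algebraically independent over $\mathbb Q(\gamma,g_j)$.

**Step 2: Finite $\rho$.** Stream $i$ uses the coefficients $\rho^{-(b_t-u)^+/2}\beta_{ti}(\rho)$. Its gain at an exposed receiver $j$ is $\rho^{(u+a_j)/2}\gamma_{ji}(\rho)$, where
$$\gamma_{ji}(\rho)=\sum_tg_{jt}\rho^{-(u-b_t)^+/2}\beta_{ti}(\rho).$$
The zero-forcing rows for a beam annihilate a nonzero vector on its active antennas. Since all minors of $G$ are nonzero, these rows are independent on those antennas. So we can choose $\beta(\rho)\to\beta$ with $\gamma_{ji}(\rho)=0$ exactly for $j\in\mathcal Z$ and $i\in\mathcal I_j$. Then $\gamma(\rho)\to\gamma$.

The gain of stream $i$ at its own receiver $j$ is $\rho^{\lambda_j(u)/2}\phi_i(\rho)$. The limit $\phi_i$ is a nonzero linear form in beam $i$, with coefficients from $g_j$. By Step 1,
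$$\gamma\text{ and }(\phi_i:k(i)=j)\text{ are jointly algebraically independent.} \tag{13}$$

**Step 3: Constellations.** Let $\nu$ be the number of entries of $\gamma$. Let $\mathcal S$ be the set of polynomials in $\nu$ variables with degree less than $D$ in each variable and coefficients in $[0:D-1]$. Then $|\mathcal S|=D^{D^\nu}$.

For symbols $s',s_i\in\mathcal S$, the polynomial $s'-\sum_{i\in\mathcal I_j}\gamma_{ji}s_i$ has at most $((1+\sum_km_k)D)^{(D+1)^\nu}$ possible values. Given $\varepsilon>0$, fix $D$ so large that this number is at most $|\mathcal S|^{1+\varepsilon}$.

A pattern of weight $\omega$ is used in $\lfloor\omega\log\rho/\log|\mathcal S|\rfloor$ *layers*. In each layer, every stream carries an independent uniform symbol of $\mathcal S$, evaluated at $\gamma(\rho)$. The whole layer is multiplied by a scalar $y$ with $|y|\le(\log\rho)^{-2}$, to be chosen below.

Let $x^{(k)}$ be the sum of all the streams of user $k$. There are $O(\log\rho)$ layers, so the amplitude constraint holds for large $\rho$.

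Let $J_j$ be a unit complex Gaussian variable plus one term $y\rho^{(u+a_j)/2}s'$ for each layer with $j\notin\mathcal Z$ and $u+a_j>0$. Each $s'$ is a fresh uniform symbol. In $J_j-\Xi_j$, each such layer takes at most $|\mathcal S|^{1+\varepsilon}$ values, and all the other terms have bounded total variance. Hence
$$\mathsf h(J_j-\Xi_j)\le(1+\varepsilon)\log\rho\sum_{u:\,u+a_j>0}p_j(u)+O(1). \tag{14}$$

**Step 4: Separating the layers.** Draw the scalars $y$ independently and uniformly from their disc. Let $f_j$ be the density of $h_jx^{(j)}+J_j$ given these scalars. Then
$$\int f_j^2=\frac1{2\pi}\,\mathbb E\,e^{-|\Delta|^2/2},$$
where $\Delta=\sum_{\rm layers}y\,\Delta_{\rm layer}$ is the difference between two independent draws of the discrete part.

Assign height $\lambda_j(u)$ to each symbol of user $j$, and height $u+a_j$ to each symbol of $J_j$. For $w\ge0$, the two draws agree at all heights above $w$ with probability $O(\rho^{-\mu_j(w)})$, where
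$$\mu_j(w)=\sum_{u:\,\lambda_j(u)>w}r_j(u)+\sum_{u:\,u+a_j>w}p_j(u).$$

Suppose the greatest height at which the draws differ is $w>0$, and take a layer in which they differ at that height. Up to an $o(1)$ error, $\rho^{-w/2}\Delta_{\rm layer}$ is one of finitely many nonzero integer polynomials in $\gamma$ and the $\phi_i$. By (13), it is bounded away from zero for large $\rho$. Averaging $e^{-|\Delta|^2/2}$ over the scalar of this layer therefore gives $O(\rho^{-w}\log^4\rho)$.

If the draws agree at all positive heights, bound $e^{-|\Delta|^2/2}$ by one. There are finitely many heights, so
$$\mathbb E_y\int f_j^2\le O(\log^4\rho)\,\rho^{-\min_{w\ge0}(w+\mu_j(w))}.$$
By Markov's inequality, a single choice of scalars satisfies this bound for all $j$, up to a factor $K+1$. For that choice,
$$\mathsf h(h_jx^{(j)}+J_j)\ge-\log\int f_j^2\ge\min_{w\ge0}\big(w+\mu_j(w)\big)\log\rho-O(\log\log\rho).$$

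Subtract (14) and apply Lemma 1. Letting $\rho\to\infty$ and then $\varepsilon\to0$ gives (2). ∎
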